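\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\vs}{\varsigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf The price of skewness in sparse multivariate regression:\\ minimax graph recovery and the failure of Bayes factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skew-normal and skew-$t$ errors are offered as a safe replacement for Gaussian errors when a sparse residual graph is to be learnt. We determine what they cost. With $q$ responses, $\nu$ degrees of freedom and edges of strength at least $\kappa$, the minimax sample size for recovering a graph of bounded degree is of order
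\[
\kappa^{-2}\min\big\{\kappa^{-1},\,(\nu+\nu^2/q)^{1/2}\big\}\log q .
\]
Skew-normal errors thus raise the Gaussian exponent from two to three, and heavy tails remove the loss. We then find, in fixed dimension, the polynomial order of the posterior probability of every graph under skew-normal errors. It is given by a combinatorial formula, which shows that Bayes factors can prefer a false edge although the model is correct and the priors are fixed, smooth and positive. If the errors are Gaussian and two non-adjacent responses share seven neighbours, the posterior can join them with probability tending to one. Selection is consistent at every parameter value if and only if $q\le7$. An atom at zero skewness restores pointwise consistency. However, no independent and identically distributed skewness prior with polynomial mass near zero restores uniform consistency, whereas a gap in the prior of the edges does. Under the graphical horseshoe+ prior, credible intervals for absent edges can have limiting coverage zero.
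\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $q$ responses and $p$ predictors are observed on $n$ units, that the first predictor is the constant $1$, and that
\begin{equation}
y_i=B^\top x_i+w_i^{-1/2}(\Delta t_i+z_i),\qquad z_i\sim\mathcal N_q(0,\Omega^{-1}),\qquad i=1,\dots,n.
\label{eq:model}
\end{equation}
Here $\Delta=\diag(\delta)$ holds the skewness parameters, $t_i$ has independent standard half-normal coordinates, $w_i\sim\mathrm{Ga}(\nu/2,\nu/2)$, and all latent variables are independent. These are the skew-$t$ errors of Sahu, Dey and Branco \cite{sahu}. The case $\nu=\infty$, meaning $w_i\equiv1$, gives their skew-normal errors. The residual graph is the off-diagonal support of $\Omega$, that is, the conditional-independence graph of the Gaussian layer.

Arashi \cite{arashi} proposes \eqref{eq:model}, with horseshoe+ priors on $B$ and $\Omega$, as a robust model for high-dimensional regression. The case for such a model rests on two expectations: that the graph is still learnt at the Gaussian rate, and that the added flexibility is harmless when the errors happen to be Gaussian. The contraction and selection statements of \cite{arashi} are made under a condition on the mixing law, and $\delta$ plays no part in their arguments. We show that both expectations fail for skew-normal errors, and that the first fails gradually as $\nu$ grows. A later version of that preprint \cite{arashi2} shows that gross outliers can create false edges. The false edges found here need neither outliers nor misspecification.

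Three lines of earlier work are relevant. First, the skew-normal information matrix is singular at $\delta=0$ \cite{azzalini}. In fixed dimension the resulting rates, $n^{-1/6}$ for skewness and $n^{-1/3}$ for scale, and the centred parametrisation that explains them, are classical \cite{rotnitzky,chiogna,centred,hallin}. So is the absence of the singularity for fixed finite $\nu$ \cite{arellano}. Second, recovery of a Gaussian graph of bounded degree needs of order $\kappa^{-2}\log q$ observations \cite{wang,misra}. Graphical models for other skewed families are studied in \cite{capitanio,zareifard,nghiem,skeptic}, and the confounding of a Gaussian tree with unknown diagonal noise in \cite{katiyar}. We know of no minimax result for the graph in \eqref{eq:model}. Third, in regular models Bayes factors select the smallest true model \cite{haughton}. In singular models the marginal likelihood is governed by a learning coefficient \cite{watanabe,rusakov}, and the consistency theory of Drton and Plummer \cite{drton} assumes that complexity, so measured, increases along nested true models. We compute these exponents for \eqref{eq:model} and find that they can decrease.

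\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item We obtain the minimax sample size for graph recovery up to constants, simultaneously in $q$, $\kappa$ and $\nu\in[2,\infty]$ (Theorem~\ref{thm:minimax}).
\item We give a contraction rate for the tempered joint horseshoe+ posterior under skew-normal errors. It is minimax for $\Omega$ up to a logarithm when there are $O(q)$ nonzero parameters (Theorem~\ref{thm:contraction}).
\item We find the posterior exponent of every graph at every parameter value (Theorem~\ref{thm:exponent}), and deduce that selection is inconsistent from eight responses onwards.
\item We show that changing the law of the skewness parameters does not give uniform consistency, and that a gap in the edge prior does (Theorem~\ref{thm:noprior}). Horseshoe+ credible intervals suffer from the same defect (Theorem~\ref{thm:hs}).
\end{enumerate}

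Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:priors} describes the priors. The results are in Section~\ref{sec:theory} and are discussed in Section~\ref{sec:discussion}. All proofs are in the appendix.

\section{Preliminaries and notation}
\label{sec:prelim}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_\infty$ for the largest absolute entry, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The powers $\delta^2,\delta^3$ are coordinatewise. The parameter is $\theta=(B,\Omega,\delta)$, its true value is $\theta_0$, and $\Sigma=\Omega^{-1}$. A graph $G$ is identified with its edge set, $|G|$ is the number of edges, and $G_0$ is the graph of $\Omega_0$. The mean, variance and third central moment of the half-normal law are
\[
b=\sqrt{2/\pi},\qquad \vs^2=1-b^2,\qquad \gamma=b(2b^2-1)>0 .
\]

\subsection{The centred parametrisation}

Put $v=\Delta(t-b\mathbf 1)+z$. This vector has mean zero, covariance $\Psi=\Sigma+\vs^2\Delta^2$ and third moments $Ev_k^3=\gamma\delta_k^3$. When $\nu=\infty$ we have $y=\bar B^\top x+v$, where $\bar B$ is $B$ with $b\delta^\top$ added to its first row. The distance that the data resolve is
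\[
D(\theta)=|\bar B-\bar B_0|+|\Psi-\Psi_0|+|\delta^3-\delta_0^3| .
\]
It controls $\delta^2$, and hence $\Omega$, only through
\begin{equation}
|\delta_k^2-\delta_{0k}^2|\le|\delta_k^3-\delta_{0k}^3|^{2/3}.
\label{eq:holder}
\end{equation}
The unknown intercept matters here, since otherwise the mean would reveal $\delta$.

\subsection{The fill-in matrix}

If $\delta$ moves while $\Psi$ stays fixed, then to first order $\Omega$ moves by $\vs^2\Omega_0(\Delta^2-\Delta_0^2)\Omega_0$. Skewness in response $k$ therefore imitates edges between the neighbours of $k$. We record this in the \emph{fill-in matrix} $M$, which has a row for each non-edge of $G_0$ and a column for each response:
\[
M_{\{i,j\},k}=\omega_{0,ik}\,\omega_{0,kj}.
\]
For $G\supseteq G_0$, let $M_G$ consist of the rows that are non-edges of $G$, and let $M_{G,T}$ consist of the columns of $M_G$ in $T$. Let $N=\{k:\delta_{0k}=0\}$. We call $T\subseteq N$ \emph{free for $G$} if $M_Gu=0$ for some $u\ge0$ with support exactly $T$. The empty set is free.

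\section{Priors}
\label{sec:priors}

\subsection{Graph-selection priors}

A \emph{graph-selection prior} gives positive probability to every graph. Given $G$, the pair $(B,\Omega)$ has a positive continuous density, where $\Omega$ ranges over the positive-definite matrices that vanish at the non-edges of $G$. A Gaussian prior on $B$ with a $G$-Wishart prior on $\Omega$ is an example. Independently, $\delta_1,\dots,\delta_q$ are drawn from a law $\pi$ with full support. None of these ingredients depends on $n$. We write $\Pi_G$ for the prior given $G$.

We say that $\pi$ has \emph{order} $a>0$ if it has a density that is positive and continuous away from zero and is comparable to $|\delta|^{a-1}$ near zero. A Gaussian prior has order $1$. A mixture of such a law with an atom at zero is said to have order $0$.

\subsection{Horseshoe+ priors}

Under the horseshoe+ prior \cite{bhadra}, the entries of a matrix are $\tau$ times independent copies of a standard normal variable multiplied by two standard half-Cauchy variables. The global scale $\tau$ is half-Cauchy, and all factors are independent. The graphical version \cite{li,arashi} uses this law for the off-diagonal entries of $\Omega$ and a fixed exponential law for the diagonal entries, and restricts the joint law to the positive-definite cone.

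\section{Theoretical results}
\label{sec:theory}

We use the following conditions, with $K\ge3$ fixed.
\begin{itemize}[leftmargin=2.6em]
\item[(A1)] \emph{Bounded parameters.} The eigenvalues of $\Omega_0$ lie in $[1/K,K]$, and $|B_0|_\infty,|\delta_0|_\infty\le K$.
\item[(A2)] \emph{Growing dimension.} The design is deterministic with $|x_i|_\infty\le1$, and $p,q$ may grow with $n$.
\item[(A3)] \emph{Fixed dimension.} The numbers $p,q$ are fixed. The $x_i$ are i.i.d., bounded and independent of the errors, and $Exx^\top$ is nonsingular.
\end{itemize}

\subsection{Minimax graph recovery}

Fix $d\ge2$. Let $\mathcal P$ be the class of models \eqref{eq:model} with $p=1$ and known $\nu$ that satisfy (A1) and whose graph has degree at most $d$. Let $n^*(q,\nu,\kappa)$ be the least $n$ for which some estimator recovers the graph with probability at least $3/4$, uniformly over the members of $\mathcal P$ whose edges all have $|\omega_{kl}|\ge\kappa$. Put
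\[
\Lambda=(\nu+\nu^2/q)^{1/2}\in(1,\infty].
\]

\begin{theorem}[Sample complexity]
\label{thm:minimax}
There are $c,C,\kappa_0>0$, depending only on $d$ and $K$, such that for all $q\ge3$, $\nu\in[2,\infty]$ and $0<\kappa\le\kappa_0$,
\[
c\,\frac{\min(\Lambda,\kappa^{-1})}{\kappa^2}\log q\ \le\ n^*(q,\nu,\kappa)\ \le\ C\,\frac{\min(\Lambda,\kappa^{-1})}{\kappa^2}\log q .
\]
Moreover, if $n\ge C\log q$ and $\eps=(\log q/n)^{1/2}$, some estimator satisfies $|\widehat\Omega-\Omega_0|_\infty\le C\min(\Lambda^{1/2}\eps,\eps^{2/3})$ with probability at least $1-q^{-2}$, uniformly over $\mathcal P$.
\end{theorem}

Relative to Gaussian errors, the sample size is multiplied by a factor of order $\sqrt\nu$ when $\nu\le q$ and $\nu/\sqrt q$ when $\nu\ge q$, until this factor saturates at $1/\kappa$. Heavy tails help because the shift $b\delta w_i^{-1/2}$ varies between rows and so can be told apart from the intercept. Additional responses help because they reveal $w_i$. The lower bound persists when there are further predictors.

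\subsection{Joint posterior contraction}

Let $\Pi_\alpha(\cdot\mid Y)$ be the posterior with the likelihood raised to a fixed power $\alpha\in(0,1)$, and let $s$ be the number of nonzero entries of $B_0$ plus $|G_0|$.

\begin{theorem}[Contraction]
\label{thm:contraction}
Assume (A1), (A2) and $\nu=\infty$. Give $B$ the horseshoe+ prior, $\Omega$ the graphical horseshoe+ prior and $\delta$ the standard normal prior, independently. If $\eps_n^2=(s+q)\log(npq)/n\to0$, then for every $A_n\to\infty$ the event
\[
\frac1n\sum_{i=1}^n\min\{1,|(\bar B-\bar B_0)^\top x_i|^2\}\le A_n\eps_n^2,
\qquad
|\Omega-\Omega_0|^2\le A_n\big(\eps_n^2+q^{1/3}\eps_n^{4/3}\big)
\]
has $\Pi_\alpha(\cdot\mid Y)$-probability tending to one in probability. Conversely, for every estimator there is a truth satisfying (A1), with $s\le q$, at which $|\widehat\Omega-\Omega_0|^2\ge cqn^{-2/3}$ with probability at least $1/8$.
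\end{theorem}

For $s=O(q)$ the upper bound is $q\{\log(npq)/n\}^{2/3}$. The regression function keeps its usual rate. The squared rate $q\log(pq)/n$ stated in \cite{arashi} cannot extend to the precision matrix of the skew-normal model when $\log(pq)=o(n^{1/3})$.

\subsection{The posterior probability of a graph}

When $\theta_0$ is fixed, Theorem~\ref{thm:minimax} shows that recovering the graph is easy. The posterior may nevertheless fail to do so. For $G\supseteq G_0$ define
\begin{equation}
J(G)=\max_{T\text{ free for }G}\big\{a|T|-2\rank M_{G,T}\big\}-6\,|G\setminus G_0| .
\label{eq:J}
\end{equation}

\begin{theorem}[Posterior exponents]
\label{thm:exponent}
Assume (A3) and $\nu=\infty$, let $\theta_0$ be fixed, and take a graph-selection prior whose skewness law has order $a\ge0$. If $G\not\supseteq G_0$, then $\Pi(G\mid Y)=O_P(e^{-cn})$ for some $c>0$. If $G\supseteq G_0$, then
\[
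\frac{\Pi(G\mid Y)}{\Pi(G_0\mid Y)}=n^{\{J(G)-J(G_0)\}/12+o_P(1)} .
\]
In particular, the posterior concentrates on the maximisers of $J$.
\end{theorem}

If all partial correlations are nonnegative, then $M\ge0$, and $T$ is free exactly when $M_{G,T}=0$. In that case
\begin{equation}
J(G)=a\,\#\{k\in N:\text{the $G_0$-neighbours of $k$ form a clique in }G\}-6\,|G\setminus G_0| .
\label{eq:Jpos}
\end{equation}
The \emph{two-hub model of size $m$} has Gaussian errors, so that $\delta_0=0$. Responses $1$ and $2$ are each joined to responses $3,\dots,m+2$ with positive partial correlations, and there are no other edges.

\begin{corollary}
\label{cor:seven}
In the setting of Theorem~\ref{thm:exponent}, let $a=1$.
\begin{enumerate}[label=(\alph*)]
\item In the two-hub model with $m\ge7$, the posterior concentrates on the graph obtained by adding the false edge $\{1,2\}$. Its odds against $G_0$ are $n^{(m-6)/12+o_P(1)}$.
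\item $\Pi(G_0\mid Y)\to1$ in probability for every $\theta_0$ if and only if $q\le7$.
\end{enumerate}
If instead $a=0$, then $\Pi(G_0\mid Y)\to1$ in probability for every $q$ and $\theta_0$.
\end{corollary}

The number seven has a simple origin. Under the true graph, the constraint $\omega_{12}=0$ forces a positive combination of $\delta_3^2,\dots,\delta_{m+2}^2$ to be $O(n^{-1/2})$. One constraint thus confines $m$ parameters to a range $n^{-1/4}$. The false edge costs the usual factor $n^{-1/2}$, but it widens each of these ranges to $n^{-1/6}$, and $m/12>1/2$ when $m\ge7$.

Multiplicity corrections only move this threshold. Suppose that the two-hub graph is one component of a larger graph, and that the prior given $G$ factorises over components. The Bayes factor for $\{1,2\}$ then does not involve the other responses, however many there are. Prior odds $n^{-c}$ per edge are overcome as soon as $m>6+12c$.

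\subsection{Uniform selection consistency}

The corollary suggests placing an atom at $\delta_k=0$. This moves the failure to nearby parameter values.

\begin{theorem}[Limits of the skewness prior, and a remedy]
\label{thm:noprior}
Assume (A3) and $\nu=\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $\pi$ be any law with full support such that $\pi([-x,x])\ge x^C$ for some $C$ and all small $x>0$. There are $q$, a fixed $\Omega_0$ and a sequence $\delta_0^{(n)}\to0$ such that, with $B_0=0$, every graph-selection prior with skewness law $\pi$ has $\Pi(G_0\mid Y)\to0$ in probability along a subsequence.
\item Take a graph-selection prior of order $1$, and condition each $\Pi_G$ on $|\omega_{kl}|\ge r_n$ for all $\{k,l\}\in G$, where $r_n=n^{-1/3}\log n$. Then $\Pi(G_0\mid Y)\to1$ in probability, uniformly over truths that satisfy (A1) and have all edges of size at least $2r_n$.
\end{enumerate}
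\end{theorem}

In part (a) the edges have fixed strength, so the failure is not one of information. The prior in part (b) is non-local in the sense of Johnson and Rossell \cite{johnson}. By Theorem~\ref{thm:minimax}, its signal requirement is optimal up to the logarithm.

\subsection{Credible intervals under the horseshoe+}

With continuous shrinkage, an edge is declared when its credible interval excludes zero \cite{li,arashi}.

\begin{theorem}[Zero coverage]
\label{thm:hs}
Assume (A3) and $\nu=\infty$, and let $\theta_0$ be fixed. Give $\Omega$ the graphical horseshoe+ prior and, independently, $(B,\delta)$ a positive continuous density. Let $\{i,j\}$ be a non-edge for which the numbers $M_{\{i,j\},k}$, $k\in N$, are nonnegative and not all zero. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item at least five columns of $M$ in $N$ have their only nonzero entry in row $\{i,j\}$, or
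\item at least half of all pairs are edges of $G_0$.
\end{enumerate}
Then $\Pi(\omega_{ij}>0\mid Y)\to1$ in probability. Equal-tailed credible intervals for $\omega_{ij}$, at any fixed level, therefore have limiting coverage zero.
\end{theorem}

Condition (ii) covers three responses with Gaussian first-order autoregressive errors.

\section{Discussion}
\label{sec:discussion}

A skewness parameter adds variance to one response at second order and becomes visible only at third order. In between, it is confounded with edges among the neighbours of that response. This explains the exponent three in Theorem~\ref{thm:minimax}. Because the added variances are nonnegative, a single zero in $\Omega$ can constrain many of them at once, and this explains the behaviour of Bayes factors.

The results have limits. Theorem~\ref{thm:minimax} treats the degree as fixed and $\nu$ as known, and its upper bound is for the intercept-only model. Theorem~\ref{thm:contraction} concerns a tempered posterior. Theorems~\ref{thm:exponent}--\ref{thm:hs} concern the ordinary posterior, for skew-normal errors in fixed dimension. They are asymptotic, and we make no claim about the sample size at which a factor such as $n^{1/12}$ becomes visible. It remains open whether a posterior based on the full likelihood attains Theorem~\ref{thm:minimax} when $q\gg n$, and how \eqref{eq:J} changes under a prior on $\nu$ with unbounded support.

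\appendix
\section*{Appendix: proofs}

The positive constants $c,C$ may change from line to line, and $\lesssim,\asymp$ hide such constants. Test functions $\psi$ are smooth with bounded derivatives.

\section{Auxiliary results}

\begin{lemma}[Skewness enters at third order]
\label{lem:stein}
There is a function $\chi$ with $|\chi(t)|\le C(1+t^2)$ such that, when $\Psi$ is held fixed,
\[
\partial_{\delta_k}E\psi(v)=\delta_k^2\,E\{\chi(t_k)H_k(z)\psi(v)\},\qquad H_k(z)=(\Omega z)_k^3-3\omega_{kk}(\Omega z)_k .
\]
\end{lemma}

\begin{proof}
Let $t$ be half-normal, with density $2\phi$. The Stein functional $f\mapsto E(t-b)f(t)-\vs^2Ef'(t)$ vanishes on affine functions. By Taylor's formula at $b$ it equals $\int_0^\infty f''(r)Q(r)\,dr$. Here $Q$ is bounded on $[0,b]$, and $|Q(r)|\le E[\{(t-b)^2+\vs^2\};t>r]$ for $r>b$. Hence $\chi=Q/(2\phi)$ satisfies the stated bound, and the functional equals $E\chi(t)f''(t)$.

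Since $\partial_{\delta_k}\Sigma_{kk}=-2\vs^2\delta_k$, the heat equation gives
\[
\partial_{\delta_k}E\psi(v)=E(t_k-b)\partial_k\psi(v)-\vs^2\delta_kE\partial_k^2\psi(v)=\delta_k^2E\chi(t_k)\partial_k^3\psi(v).
\]
Three integrations by parts in $z_k$ finish the proof.
\end{proof}

\begin{lemma}[Divergence along a path]
\label{lem:path}
Let $\nu\ge2$ and let $|x|$ be bounded. Let $\theta_r$, $0\le r\le1$, be an absolutely continuous path within a sufficiently small Euclidean distance of a point satisfying (A1). Suppose that, for almost every $r$, $\partial_rE\psi(x,y)=E\{F_r\psi(x,y)\}$, where $F_r$ is a function of $(x,t,z,w)$ with $\|F_r\|_4\le A$. Then the Kullback--Leibler divergence between the endpoints, in either order, is at most $CA^2$. The constants do not depend on $q$ or $\nu$.
\end{lemma}

\begin{proof}
Let $p_r$ be the density. Given $(x,t,w)$, the laws at $r$ and $r'$ are Gaussian. After multiplication by $\sqrt w$ their covariances are close in Frobenius norm, and their means differ by $\sqrt w(B_r-B_{r'})^\top x+(\Delta_r-\Delta_{r'})t$. The conditional second moment of the likelihood ratio is at most $2\exp(C|\text{mean difference}|^2)$, which has bounded expectation on a small enough path. Data processing gives $\int p_{r'}^2/p_r\le C$.

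The score $\ell_r=\partial_r\log p_r$ equals $E(F_r\mid x,y)$. Thus $E_r\ell_r^4\le A^4$, and $E_{r'}\ell_r^2\le CA^2$ by Cauchy--Schwarz. The sum of the two divergences is
\[
\int(p_1-p_0)\log(p_1/p_0)=\int_0^1\!\!\int_0^1E_{r'}(\ell_{r'}\ell_r)\,dr\,dr'\le CA^2 .\qedhere
\]
\end{proof}

The next lemma uses the prior-mass and testing method of \cite{ghosal}. Let $L_n$ be the likelihood ratio against $\theta_0$.

\begin{lemma}[Marginal likelihood]
\label{lem:evidence}
Assume (A1), (A3) and $\nu=\infty$. Uniformly in $\theta_0$, in the prior $\Pi$ and in the set $\mathcal A$,
\begin{align*}
\int L_n\,d\Pi&\ge e^{-O_P(1)}\,\Pi(D\le n^{-1/2}),\\
\int_{\mathcal A}L_n\,d\Pi&=O_P\Big(e^{-cn}+\sum_{j\ge1}e^{-cj^2}\,\Pi(\mathcal A,\ D\le jn^{-1/2})\Big).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Lower bound.} For small $D(\theta)$, join $\theta_0$ to $\theta$ linearly in $(\bar B,\Psi,\delta^3)$. By Lemma~\ref{lem:stein} we may take
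\[
F_r=x^\top(\bar B-\bar B_0)\Omega z+\tfrac12\tr\{(\Psi-\Psi_0)(\Omega zz^\top\Omega-\Omega)\}+\tfrac13\sum_k(\delta_k^3-\delta_{0k}^3)\chi(t_k)H_k(z),
\]
with $\Omega$ evaluated on the path. Lemma~\ref{lem:path} gives $\KL\lesssim D(\theta)^2$. Since $E(\log L_n)_+\le1$, we have $E(\log L_n)_-\le C$ on $\{D\le n^{-1/2}\}$. Apply Jensen's inequality on this set and then Markov's inequality.

\emph{Tests.} Put $\tilde y=y-\bar B_0^\top x$. Consider the statistics $x_j\tilde y_k$, $\tilde y_k\tilde y_l$ and $\tilde y_k^3$, each centred at its mean under $\theta_0$. Under $\theta$ we have $\tilde y=h+v$ with $h=(\bar B-\bar B_0)^\top x$. The uncentred means are therefore the entries of
\[
(Exx^\top)(\bar B-\bar B_0),\qquad Ehh^\top+\Psi,\qquad Eh_k^3+3\Psi_{kk}Eh_k+\gamma\delta_k^3 .
\]
Reading these in order shows that if $D(\theta)>\eps$ with $\eps\le1$, then some statistic $U$ has $|E_\theta U|\ge c\eps$.

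Also $\|\tilde y_k\|_6\lesssim\|\tilde y_k\|_2$ for every $\theta$. If $E_\theta\tilde y_k^2\le\Psi_{0,kk}+1$ for all $k$, every statistic has bounded variance. Otherwise some $U=\tilde y_k^2-\Psi_{0,kk}$ has $E_\theta U\ge1$ and $\mathrm{sd}_\theta U\lesssim E_\theta U$. In both cases some $U$ satisfies $|E_\theta U|\ge c\eps\max(1,\mathrm{sd}_\theta U)$.

Split the sample into blocks of size $\lceil C/\eps^2\rceil$, and reject if the median of the block means of some statistic exceeds $c\eps/2$ in absolute value. By the inequalities of Chebyshev and Hoeffding, both error probabilities are $O(e^{-c'n\eps^2})$, uniformly over $D(\theta)>\eps$.

\emph{Upper bound.} Use these tests for $\eps=jn^{-1/2}$, $j_0\le j\le\sqrt n$. For large $j_0$ all of them accept with probability close to one. By Fubini's theorem, the expectation on this event of the integral over $\mathcal A\cap\{j<\sqrt nD\le j+1\}$ is at most $Ce^{-c'j^2}$ times the prior mass of that set. The inner ball contributes at most its prior mass, and the outer region $O(e^{-cn})$. Markov's inequality completes the proof.
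\end{proof}

For $G\supseteq G_0$ define
\[
V_G(\eps)=\pi^{\otimes q}\big\{\delta:\ |\delta^3-\delta_0^3|_\infty\le\eps,\ \ |M_G(\delta^2-\delta_0^2)|_\infty\le\eps\big\}.
\]

\begin{lemma}[Prior mass]
\label{lem:mass}
Under (A1) and (A3), a graph-selection prior satisfies, for $G\supseteq G_0$ and small $\eps$,
\[
c\,\eps^{pq+q+|G|}V_G(c\eps)\le\Pi_G(D\le\eps)\le C\eps^{pq+q+|G|}V_G(C\eps).
\]
\end{lemma}

\begin{proof}
Let $R=\Omega-\Omega_0-\vs^2\Omega_0(\Delta^2-\Delta_0^2)\Omega_0$, and put
\[
\mathcal E(\eps)=\{|\bar B-\bar B_0|_\infty\le\eps,\ |\delta^3-\delta_0^3|_\infty\le\eps,\ |R|_\infty\le\eps\}.
\]
On either $\mathcal E(\eps)$ or $\{D\le\eps\}$, inequality \eqref{eq:holder} gives $|\Sigma-\Sigma_0|\lesssim\eps^{2/3}$. Expanding the inverse then gives $R=-\Omega_0(\Psi-\Psi_0)\Omega_0+O(\eps^{4/3})$. Hence
\begin{equation}
\mathcal E(c\eps)\subseteq\{D\le\eps\}\subseteq\mathcal E(C\eps).
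\label{eq:sandwich}
\end{equation}
Given $\delta$, the set $\mathcal E(\eps)$ confines each of the $pq+q+|G|$ unrestricted entries of $(B,\Omega)$ to an interval of length $2\eps$. At the non-edges of $G$ it requires $\vs^2|M_G(\delta^2-\delta_0^2)|_\infty\le\eps$. The density of $(B,\Omega)$ is bounded above and below near the truth.
\end{proof}

Finally, let $g$ be the horseshoe+ density at $\tau=1$. For every $\eta\in(0,1)$,
\begin{equation}
c(1+|x|)^{-2}\le g(x)\le C_\eta\min(|x|^{-\eta},|x|^{\eta-2}).
\label{eq:hsdens}
\end{equation}
Indeed, $g(x)=E\{\lambda^{-1}\phi(x/\lambda)\}$, where the product $\lambda$ of two half-Cauchy variables has moments of all orders in $(-1,1)$. The upper bound follows from $\phi(u)\lesssim|u|^{-r}$ with $r=\eta$ and $r=2-\eta$. For the lower bound, restrict one factor to $[1,2]$ and the other to $[1+|x|,2+2|x|]$.

\section{Proof of Theorem~\ref{thm:minimax}}

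Write $\mu$ for the intercept and $W=\Delta t+z$, so that $y=\mu+w^{-1/2}W$.

\emph{Step 1: the hypotheses.} Form $\lfloor q/3\rfloor$ disjoint paths on three vertices. Let $\Omega_0$ have unit diagonal and entries $-1/3$ on their edges. Put $h=10\kappa$ and $\delta_*^2=\max(h/\vs^2,1/\Lambda)\le1$. At the middle vertices set $\delta_k=\delta_*$ and $\mu_k=-b\delta_*$. At all other vertices set both to zero.

For each middle vertex $k$ we define one alternative. Lower $\delta_k$ to $\delta'=(\delta_*^2-h/\vs^2)^{1/2}$, keeping $\Psi$ fixed and $\mu_k=-b\delta_k$. This adds $h$ to $\Sigma_{kk}$. By the Sherman--Morrison formula it creates an entry $-h/\{9(1+h)\}$ between the two neighbours of $k$. For small $\kappa_0$, all these models lie in $\mathcal P$, have edges of size at least $\kappa$ and have distinct graphs. Note that
\[
\delta_*-\delta'\le h/(\vs^2\delta_*)\le\sqrt h/\vs .
\]

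\emph{Step 2: their divergence.} Along the path just described, $y_k=w^{-1/2}v_k+b\delta_k(w^{-1/2}-1)$. Lemma~\ref{lem:stein} gives
\[
\partial_{\delta_k}E\psi(y)=\delta_k^2E\{\chi(t_k)H_k(z)\psi(y)\}+b\,\mathcal T,\qquad \mathcal T=E\{(w^{-1/2}-1)\partial_k\psi(y)\}.
\]
If $\nu=\infty$ then $\mathcal T=0$. Otherwise we represent $\mathcal T$ in two ways. Integration by parts in $z_k$ gives $\mathcal T=E\{(1-\sqrt w)(\Omega z)_k\psi\}$, and this multiplier has $L^4$ norm $O(\nu^{-1/2})$.

For the second representation, write $w^{-1/2}-1=-(w-1)f(w)$ with $f(w)=1/(w+\sqrt w)$. Use the gamma identity $E(w-1)\varphi(w)=(2/\nu)Ew\varphi'(w)$, and note that $w\partial_w=-\frac12W^\top\nabla_z$ on functions of $y$. We obtain
\[
\mathcal T=-\frac2\nu E\{w^{3/2}f'(w)\,\partial_{z_k}\psi\}+\frac1\nu E\{w^{1/2}f(w)\,W^\top\nabla_z\partial_{z_k}\psi\}.
\]
Both $w^{3/2}f'$ and $w^{1/2}f$ are bounded. Integration by parts in $z$ replaces the two differential operators by the multipliers
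\[
(\Omega z)_k\qquad\text{and}\qquad(W^\top\Omega z-q-1)(\Omega z)_k-(\Omega W)_k .
\]
These have $L^4$ norm $O(\sqrt q)$, because $W^\top\Omega z-q=(z^\top\Omega z-q)+(\Delta t)^\top\Omega z$.

The better of the two representations has norm $O(\min(\nu^{-1/2},\sqrt q/\nu))=O(1/\Lambda)$. By Lemma~\ref{lem:path}, the divergence of each alternative from the base model satisfies
\begin{equation}
\KL\lesssim(\delta_*-\delta')^2(\delta_*^2+1/\Lambda)^2\lesssim h^2\delta_*^2\asymp\kappa^2\max(\kappa,1/\Lambda).
\label{eq:KLalt}
\end{equation}
If $n$ is below the claimed lower bound with $c$ small, then $n\KL$ is a small multiple of $\log q$. Fano's inequality for large $q$, and Pinsker's inequality with two hypotheses for bounded $q$, show that the error probability exceeds $1/4$.

\emph{Step 3: reduction of the upper bound.} We shall estimate a list of functionals within given tolerances, with probability at least $1-q^{-2}$. The estimator is any member of $\mathcal P$ that matches the estimates within these tolerances. It suffices to show that two members $\theta,\theta'$ of $\mathcal P$ whose functionals agree within twice the tolerances satisfy
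\begin{equation}
|\Sigma-\Sigma'|_\infty\lesssim\min(\Lambda^{1/2}\eps,\eps^{2/3}).
\label{eq:goal}
\end{equation}
Indeed, $\Omega-\Omega'=\Omega(\Sigma'-\Sigma)\Omega'$, and the rows of $\Omega$ and $\Omega'$ have $\ell_1$ norm at most $K\sqrt{d+1}$. Thresholding at $\kappa/2$ then gives the bound on $n^*$. Let $\nu_0=\nu_0(K)$ be a large constant.

\emph{Step 4: the case $\nu\ge\nu_0$.} Put $S=w^{-1/2}$ and $\xi=b\delta$. Then $\tilde y=y-Ey=(S-ES)\xi+Sv$ has covariance $\Gamma=(ES^2)\Psi+(\Var S)\xi\xi^\top$. We have $\Var S\asymp1/\nu$ and $\|S-1\|_{16}\lesssim\nu^{-1/2}$. Expanding the third moments and substituting for $\Psi$ gives
\begin{equation}
E\tilde y_k\tilde y_l^2=\lambda_1(\xi_k\Gamma_{ll}+2\xi_l\Gamma_{kl})+\lambda_2\xi_k\xi_l^2+\lambda_3\xi_k^3\,1\{k=l\},
\label{eq:third}
\end{equation}
where
\[
\lambda_1=\frac{\mathrm{Cov}(S,S^2)}{ES^2}\asymp\frac1\nu,\quad
\lambda_2=E(S-ES)^3-3\lambda_1\Var S=O(\nu^{-3/2}),\quad
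\lambda_3=\frac{\gamma ES^3}{b^3}\asymp1 .
\]
Our functionals are $\Gamma_{kl}$ and $E\tilde y_k^3$, with tolerance $C\eps$, and $m_k=q^{-1}\sum_{l\ne k}E\tilde y_k\tilde y_l^2$, with tolerance $C\eps(1/q+1/\nu)^{1/2}$.

To estimate them, let $Z=2y_1-y_2-y_3$ and let $Z'$ be an independent copy. Unbiased statistics are
\[
Z_kZ_l/6,\qquad Z_k^3/6,\qquad Z_k\sum_{l\ne k}(Z_l^2-Z_l'^2)/(6q).
\]
The first two have bounded variance. Given $S_1,S_2,S_3$, the norm $(\sum_{l\ne k}Z_l^2)^{1/2}$ is an $O(\max_jS_j)$-Lipschitz function of a standard Gaussian vector. Its conditional mean square is $q$ times a quadratic form in $(S_1,S_2,S_3)$ with bounded coefficients. By Gaussian concentration, $q^{-1}\sum_{l\ne k}Z_l^2$ has centred $L^4$ norm $O(q^{-1/2}+\nu^{-1/2})$. So the third statistic has variance $O(1/q+1/\nu)$. Medians of $C\log q$ block means achieve all the tolerances.

Now compare $\theta$ and $\theta'$. By \eqref{eq:third}, $E\tilde y_k^3=3\lambda_1\Gamma_{kk}\xi_k+(\lambda_2+\lambda_3)\xi_k^3$. Both terms are nondecreasing in $\xi_k$, so
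\begin{equation}
|\xi_k-\xi_k'|\,(1/\nu+\xi_k^2+\xi_k'^2)\lesssim\eps .
\label{eq:marg}
\end{equation}
We claim that $1/\nu$ may be replaced here by $1/\Lambda$. This is immediate if $\nu=\infty$ or $q\le\nu_0$. Otherwise let $\zeta=|\xi-\xi'|_\infty$ be attained at $k$. Since $\Psi$ has bounded operator norm, $q^{-1}\sum_l|\Gamma_{kl}|\lesssim q^{-1/2}+1/\nu$. Hence \eqref{eq:third} gives
\[
\nu|m_k-m_k'|\ge c\zeta-C(q^{-1/2}+\nu^{-1/2})\zeta-C\eps .
\]
The left side is $O(\Lambda\eps)$. For large $\nu_0$ we get $\zeta\lesssim\Lambda\eps$, which proves the claim.

Since $|\xi_k|+|\xi_k'|\le\Lambda^{1/2}(1/\Lambda+\xi_k^2+\xi_k'^2)$, it follows that $|\xi_k^2-\xi_k'^2|\lesssim\Lambda^{1/2}\eps$. By \eqref{eq:marg} and \eqref{eq:holder}, the same difference is $O(\eps^{2/3})$. Also $(\Var S)|\xi-\xi'|_\infty\lesssim\eps$ by \eqref{eq:marg}. Substituting in
\[
\Sigma=\{\Gamma-(\Var S)\xi\xi^\top\}/ES^2-\vs^2\Delta^2
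\]
gives \eqref{eq:goal}.

\emph{Step 5: the case $2\le\nu\le\nu_0$.} For a large constant $L$, use the probabilities of the events $\{y_k>L\}$, $\{y_k<-L\}$, $\{y_k\le0\}$ and $\{y_k\le0,y_l\le0\}$. Empirical frequencies achieve tolerance $C\eps$.

Write $W_k=\delta_kt_k+\sigma_kX$ with $X$ standard normal. Let $F$ be the distribution function of $\sqrt w$, so that $F'(r)=c_\nu r^{\nu-1}e^{-\nu r^2/2}$. Then $P(\pm y_k>L)=EF\{(W_k)_\pm/(L\mp\mu_k)\}$. As $L\to\infty$, the gradient of $L^\nu P(\pm y_k>L)$ in $(\delta_k,\sigma_k,\mu_k)$ converges to
\[
\pm c_\nu\big(E\,t_k(W_k)_\pm^{\nu-1},\ E\,X(W_k)_\pm^{\nu-1},\ 0\big),
\]
uniformly over the compact range of the parameters and of $\nu$. The two limits have signs $(+,+,0)$ and $(-,+,0)$, with the nonzero entries bounded away from zero. The gradient of $P(y_k\le0)$ is bounded, and its last entry is at most $-c$.

For a large fixed $L$, every average of these $3\times3$ Jacobians therefore has a bounded inverse. Integrating along a segment shows that $(\delta_k,\sigma_k,\mu_k)$ is determined within $O(\eps)$. Finally, $P(y_k\le0,y_l\le0)$ has bounded derivatives in all its parameters. Its derivative in $\Sigma_{kl}$ is the expectation of a bivariate normal density, and so is at least $c$. Thus $|\Sigma-\Sigma'|_\infty\lesssim\eps$, which implies \eqref{eq:goal}. \hfill$\square$

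\section{Proof of Theorem~\ref{thm:contraction}}

\emph{Step 1: prior concentration.} Let $\mathcal A$ be the box of half-width $r=(npq)^{-2}$ around $\theta_0$. Conditioning on $t_i$ shows that the divergence of the whole sample is $O(1)$ on $\mathcal A$. Restrict both global scales to $[\tau_0,2\tau_0]$, where $\tau_0=cr/(pq+q^2)^2$. Since $g$ has a moment of order $1/2$, all null entries then fall in the box with probability at least $1/2$. By \eqref{eq:hsdens}, each of the other $s+2q$ coordinates does so with probability at least $cr\tau_0$. The restriction to the cone only increases the density. Hence $-\log\Pi(\mathcal A)\lesssim n\eps_n^2$.

Let $h_i(\theta)$ be the $L^2$ distance between the root densities of $y_i$ under $\theta$ and $\theta_0$. The risk bound for tempered posteriors \cite{bpy,alquier} states that $E\int\sum_ih_i^2\,d\Pi_\alpha(\cdot\mid Y)$ is at most $C_\alpha\{\sup_{\mathcal A}\KL-\log\Pi(\mathcal A)\}$, where $\KL$ refers to the whole sample. This is $O(n\eps_n^2)$.

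\emph{Step 2: a dimension-free inverse inequality.} Fix $i$. Put $\tilde y=y_i-\bar B_0^\top x_i$ and $m=(\bar B-\bar B_0)^\top x_i$. Let $U$ be one of
\[
u^\top\tilde y,\qquad\tilde y^\top A\tilde y,\qquad\sum_ku_k\tilde y_k^3,\qquad\text{with }|u|=|A|=1,
\]
centred under $\theta_0$. The Gaussian Poincar\'e inequality gives $E_0U^2\lesssim E_0|\nabla U|^2\lesssim1$.

Every skew-normal law is log-concave. Polynomials of degree at most three in a log-concave vector satisfy $\|U\|_4\le C\|U\|_2$ with a universal constant \cite{carbery}. Apply the inequality
\[
|E_\theta f-E_0f|\le h_i\{(E_\theta f^2)^{1/2}+(E_0f^2)^{1/2}\}
\]
first to $f=U^2$. For $h_i\le c$ it gives $E_\theta U^2\le3E_0U^2$. Applied to $f=U$, it then gives $|E_\theta U|\lesssim h_i$. Taking suprema over $u$ and $A$, we see that
\[
m,\qquad\Psi-\Psi_0+mm^\top,\qquad\big(\gamma(\delta_k^3-\delta_{0k}^3)+3\Psi_{kk}m_k+m_k^3\big)_k
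\]
all have norm $O(h_i)$. Therefore, for every $\theta$,
\[
h_i^2\ge c\min\{1,\ |m|^2+|\Psi-\Psi_0|^2+|\delta^3-\delta_0^3|^2\}.
\]

\emph{Step 3: conclusion.} Markov's inequality gives the claim for $\bar B$, and shows that $\Psi$ and $\delta^3$ contract at rate $\eps_n$. By \eqref{eq:holder} and H\"older's inequality, $|\delta^2-\delta_0^2|^2\le q^{1/3}|\delta^3-\delta_0^3|^{4/3}$. By \eqref{eq:holder} again, $\Sigma-\Sigma_0$ tends to zero in operator norm. Hence $|\Omega-\Omega_0|\lesssim|\Sigma-\Sigma_0|$, and the upper bound follows.

For the converse, take independent responses with mean zero and variance one, and draw each $\delta_k$ uniformly from $\{0,cn^{-1/6}\}$. The two corresponding values of $\omega_{kk}$ differ by order $n^{-1/3}$. As in \eqref{eq:KLalt}, the divergence of the $n$ observations of one response is $O(c^6)$. For small $c$, any guess of $\delta_k$ is therefore wrong with probability at least $1/4$. With probability at least $1/8$, at least $q/8$ guesses are wrong. Apply this to the guesses obtained by rounding $\widehat\omega_{kk}$. \hfill$\square$

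\section{Proof of Theorem~\ref{thm:exponent} and Corollary~\ref{cor:seven}}

\begin{lemma}[Volume near a cone]
\label{lem:volume}
Let $J_0(G)$ be the maximum in \eqref{eq:J}. As $\eps\to0$,
\[
V_G(\eps)=\eps^{\,q-|N|+a|N|/2-J_0(G)/6+o(1)} .
\]
\end{lemma}

\begin{proof}
Each $\delta_k$ with $k\notin N$ ranges over an interval of length comparable to $\eps$ and changes $M_G(\delta^2-\delta_0^2)$ by $O(\eps)$. These coordinates contribute the factor $\eps^{q-|N|}$. Up to constant multiples of $\eps$, it remains to find the prior mass of
\[
\mathcal U=\{u\in[0,\eps^{2/3}]^N:\ |M_{G,N}u|_\infty\le\eps\},\qquad u_k=\delta_k^2 .
\]
If $a=0$, this mass is of order one and $J_0(G)=0$. Let $a>0$, so that $u_k$ has density comparable to $u^{a/2-1}$. Write $r(T)=\rank M_{G,T}$.

\emph{Lower bound.} Let $T$ be free, with a witness $u^*$ scaled so that $|u^*|_\infty\le1/2$. Let $I\subseteq T$ index a basis of the columns of $M_{G,T}$. Put the coordinates outside $T$ in $[0,c\eps]$, and those in $T\setminus I$ within $c\eps^{2/3}$ of $\eps^{2/3}u_k^*$. Put those in $I$ within $c\eps$ of the values that solve $M_{G,T}u_T=0$. For small $c$ this set lies in $\mathcal U$. Its mass is of order
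\[
\eps^{a(|N|-|T|)/2+a|T|/3+r(T)/3}=\eps^{a|N|/2-\{a|T|-2r(T)\}/6}.
\]

\emph{Upper bound.} Let $L=\lceil\log_2\eps^{-1/3}\rceil$. Cover the cube by $(L+1)^{|N|}$ boxes, indexed by $j\in\{0,\dots,L\}^N$. In a box, $u_k\in[0,\eps]$ if $j_k=0$, and $u_k\in(2^{j_k-1}\eps,2^{j_k}\eps]$ otherwise. Fix a box that meets $\mathcal U$, and put $T_l=\{k:j_k\ge l\}$ for $l\ge1$. The mass of the box is $O(\eps^{a|N|/2}2^{(a/2)\sum_l|T_l|})$.

The sets $T_l$ are nested. So there is a set $I\subseteq T_1$ of linearly independent columns with $|I\cap T_l|=r(T_l)$ for every $l$. Given the other coordinates, $\mathcal U$ confines $u_I$ to a set of diameter $O(\eps)$. It therefore occupies a fraction $O(2^{-\sum_{k\in I}j_k})=O(2^{-\sum_lr(T_l)})$ of the mass of the box. The mass of $\mathcal U$ within the box is thus at most
\begin{equation}
C\eps^{a|N|/2}\,2^{\frac12\sum_{l=1}^L\{a|T_l|-2r(T_l)\}} .
\label{eq:box}
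\end{equation}

We claim that there is a constant $l_0$ such that $T_l$ is free whenever $T_l=T_{l+l_0}$. Take $u\in\mathcal U$ in the box and write $T=T_l$. The coordinates outside $T$ are at most $2^l\eps$, so $|M_{G,T}u_T|\lesssim2^l\eps$. Orthogonal projection onto the kernel of $M_{G,T}$ therefore moves $u_T$ by $O(2^l\eps)$. The coordinates of $u_T$ exceed $2^{l+l_0-1}\eps$, so they remain positive if $l_0$ is large. This proves the claim.

At most $l_0|N|$ values of $l$ have $T_l\ne T_{l+l_0}$. The sum in \eqref{eq:box} is therefore at most $LJ_0(G)+O(1)$. Summing over the boxes gives the result.
\end{proof}

\emph{Proof of Theorem~\ref{thm:exponent}.} Choose $K$ so that (A1) holds. For $G\supseteq G_0$, Lemmas~\ref{lem:mass} and \ref{lem:volume} give $\Pi_G(D\le\eps)=\eps^{\beta-J(G)/6+o(1)}$, where $\beta$ does not depend on $G$. Lemma~\ref{lem:evidence} then gives
\[
\int L_n\,d\Pi_G=n^{-\beta/2+J(G)/12+o_P(1)} .
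\]
If $G\not\supseteq G_0$, then $\Pi_G(D\le\eps)=0$ for small $\eps$, and the same lemma bounds the integral by $O_P(e^{-cn})$. \hfill$\square$

\medskip
\emph{Proof of Corollary~\ref{cor:seven}.} For (a), use \eqref{eq:Jpos}. Adding $\{1,2\}$ gains $m$ and costs $6$. The only other possible gain is $2$, from the hubs, and it requires all $\binom m2$ edges among their neighbours. So the stated graph is the unique maximiser of $J$.

For (b), first let $q\ge8$, and take the two-hub model with $m=6$ and $q-8$ isolated responses. Let $G$ be $G_0$ with $\{1,2\}$ added. Directly from the definition,
\[
V_{G_0}(\eps)\asymp\eps^{4+(q-8)/3},\qquad V_G(\eps)\asymp\eps^{3+(q-8)/3}.
\]
By Lemmas~\ref{lem:evidence} and \ref{lem:mass}, the odds of $G$ against $G_0$ are at least $e^{-O_P(1)}$. Hence $\Pi(G_0\mid Y)$ does not tend to one.

Now let $q\le7$, and let $Z\subseteq N$ index the zero columns of $M$, so that $J(G_0)\ge|Z|$. Suppose that $G\supsetneq G_0$ has $J(G)\ge J(G_0)$, with maximiser $T$. Then
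\[
|T\setminus Z|\ge2\rank M_{G,T}+6|G\setminus G_0| .
\]
Since $q\le7$, this forces $M_{G,T}=0$ and a single added edge $\{i,j\}$. Every member of $T\setminus Z$ is then a common neighbour of $i$ and $j$. There are at most five of these, which is a contradiction.

If $a=0$, then $J(G)=-6|G\setminus G_0|$, which proves the last statement. \hfill$\square$

\section{Proof of Theorem~\ref{thm:noprior}}

\emph{Part (a).} Let $G$ be $G_0$ with one edge added, and suppose that $V_G(cn^{-1/2})$ is at least a power of $n^{-1}$. The terms with $j>\log n$ in Lemma~\ref{lem:evidence} are then negligible. By Lemmas~\ref{lem:evidence} and \ref{lem:mass}, it suffices to arrange that, along a subsequence,
\begin{equation}
n^{1/2}\,V_{G_0}(Cn^{-1/2}\log n)\big/V_G(cn^{-1/2})\longrightarrow0 .
\label{eq:ratio}
\end{equation}
Put $f(x)=\pi([-x,x])$ and $\bar a=\limsup_{x\downarrow0}\log f(x)/\log x\in[0,\infty)$.

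\emph{Case 1: $\bar a>0$.} There is $\eta>0$ such that $f(n^{-0.24})\le n^{-\eta}f(n^{-0.17})$ for infinitely many $n$. Otherwise, taking logarithms and using the monotonicity of $f$, we would have $0.24\,\bar a\le\eta+0.17\,\bar a$ for every $\eta>0$.

Take the two-hub model with $q=m+2$, and add the edge $\{1,2\}$. For large $n$,
\[
V_{G_0}(Cn^{-1/2}\log n)\le f(n^{-0.24})^m,\qquad V_G(cn^{-1/2})\ge f(n^{-0.17})^mf(n^{-1})^2 .
\]
Since $f(n^{-1})$ is at least a fixed power of $n^{-1}$, \eqref{eq:ratio} holds when $m$ is large enough.

\emph{Case 2: $\bar a=0$.} We build $G_0$ on $20$ vertices. Take $i_1,j_1,\dots,i_4,j_4$, and join all pairs among them except the four pairs $\{i_l,j_l\}$. Attach a leaf to each of these eight vertices. Add vertices $k_1,\dots,k_4$. Join $k_l$ to $i_l$ and $j_l$ and, if $l<4$, to $i_{l+1}$ and $j_{l+1}$. Let $\Omega_0$ have unit diagonal, entries $-0.01$ on the three edges $\{k_l,j_{l+1}\}$, and entries $0.01$ on the other edges. Let $G$ be $G_0$ with $\{i_1,j_1\}$ added.

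Column $k_l$ of $M$ equals $10^{-4}$ in row $\{i_l,j_l\}$, equals $-10^{-4}$ in row $\{i_{l+1},j_{l+1}\}$ if $l<4$, and is zero elsewhere. So these four columns of $M_G$ sum to zero.

On the other hand, $|Mu|_\infty\le\eps$ implies $|u_{k_l}|\lesssim\eps$ for all $l$. Indeed, each of the first eight vertices is the only common neighbour of its leaf and any of its other neighbours, so its coordinate is $O(\eps)$. The rows $\{i_l,j_l\}$ then bound $u_{k_1},\dots,u_{k_4}$ in turn.

By the pigeonhole principle there is $u_n\in[0,n^{-1/3}/\log n]$ with
\[
\pi\big(|\delta^2-u_n|\le n^{-1/2}\log^2n\big)\le n^{-1/6+o(1)} .
\]
Let $\delta_0^{(n)}$ equal $\sqrt{u_n}$ at $k_1,\dots,k_4$ and zero elsewhere. The preceding paragraph gives $V_{G_0}(Cn^{-1/2}\log n)\le n^{-2/3+o(1)}$. Since $M_G\delta_0^2=0$ and $|\delta_0^3|=o(n^{-1/2})$, we also have $V_G(cn^{-1/2})\ge f(n^{-1})^{20}=n^{-o(1)}$. The ratio in \eqref{eq:ratio} is therefore at most $n^{-1/6+o(1)}$.

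\emph{Part (b).} Within the model $G_0$, a box of half-width $cn^{-1/2}$ around $\theta_0$ respects the conditioning. Hence $\Pi(D\le n^{-1/2})\ge n^{-C}$. By Lemma~\ref{lem:evidence}, the posterior concentrates on $\{D\le n^{-1/2}\log n\}$, uniformly in $\theta_0$. On this set \eqref{eq:holder} gives $|\Omega-\Omega_0|_\infty\le Cn^{-1/3}(\log n)^{2/3}<r_n$ for large $n$. This excludes both false and missing edges. \hfill$\square$

\section{Proof of Theorem~\ref{thm:hs}}

\emph{Step 1: prior mass.} For bounded $x$, let $P(\tau,x)$ be the probability that a horseshoe+ entry with global scale $\tau$ lies within $\eps$ of $x$. By \eqref{eq:hsdens},
\[
P(\tau,x)=\eps^{1+o(1)}\,\frac{\tau}{(\tau+|x|)^2}\qquad\text{uniformly for }\tau\in[\eps,1].
\]
For $\tau<\eps$ and for $\tau>1$, the same bounds show that $P(\tau,x)$ is at most $\eps^{o(1)}$ times its value at $\tau=\eps$ and at $\tau=1$, respectively. These ranges therefore contribute no more than $[\eps,2\eps]$ and $[1/2,1]$, up to a factor $\eps^{o(1)}$.

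Integrate over $\mathcal E(\eps)$ as in Lemma~\ref{lem:mass}, with $u_k=\delta_k^2$ for $k\in N$. For some constant $\beta$ we obtain $\Pi(\mathcal E(\eps))=\eps^{\beta+o(1)}I(\eps)$, where
\[
I(\eps)=\int_\eps^1\tau^{|G_0|}\int_{[0,\eps^{2/3}]^N}\ \prod_{e\notin G_0}\frac{\tau}{(\tau+|(M_{G_0,N}u)_e|)^2}\ \prod_{k\in N}u_k^{-1/2}\,du\,d\tau .
\]
Let $\mathcal A=\{\omega_{ij}\le0\}$. On $\mathcal A\cap\mathcal E(\eps)$ we have $\sum_{k\in N}M_{\{i,j\},k}u_k\lesssim\eps$. Hence $u_k\le C\eps$ whenever $M_{\{i,j\},k}>0$. Thus $\Pi(\mathcal A\cap\mathcal E(\eps))\le\eps^{\beta+o(1)}I'(\eps)$, where $I'$ is the integral $I$ under this additional restriction.

\emph{Step 2: comparison.} We show that $I'(\eps)\lesssim\eps^{1/6}I(\eps)$. Under (i), five coordinates of $u$ enter the product over $e$ only through the factor $e=\{i,j\}$. Fix $\tau$ and the remaining coordinates. The integral of this factor over the five coordinates is $O(\eps^{5/2}/\tau)$ in $I'$. In $I$ it is at least
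\[
c\,\eps^{5/3}\,\frac{\tau}{(\tau+\eps^{2/3})^2}\ \ge\ c\,\eps^{7/3}/\tau ,
\]
because $\tau\ge\eps$. This proves the comparison under (i).

Under (ii), $\tau^{|G_0|}$ times the product over non-edges is at most $1$, and it is at least $c$ for $\tau\ge1/2$. So $I(\eps)\ge c\eps^{|N|/3}$ and $I'(\eps)\le C\eps^{|N|/3+1/6}$.

\emph{Step 3: conclusion.} The substitution $u\mapsto r^{2/3}u$ shows that $I(r\eps)\le r^{|N|/3}I(\eps)$ for $1\le r\le1/\eps$. Together with \eqref{eq:sandwich}, this gives
\[
\Pi(\mathcal A,\ D\le n^{-1/2}\log n)\le n^{-1/12+o(1)}\,\Pi(D\le n^{-1/2}).
\]
The last probability is at least a power of $n^{-1}$. Lemma~\ref{lem:evidence} now yields $\Pi(\mathcal A\mid Y)\to0$ in probability. \hfill$\square$

\end{document}
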